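# A SHORT PROOF OF THE OPTIMAL NONCONVEX RATES UNDER BOUNDED GRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) determined the complexity of finding an $\varepsilon$-stationary point when the gradient noise is uniformly bounded. The leading term is $\Delta L\sigma^2\varepsilon^{-4}$, and it improves to $\Delta H\sigma\varepsilon^{-3}$ for $H$-Lipschitz noise. We give an elementary proof of the whole theorem, including randomized algorithms, sample reuse, simultaneous queries, exact function values, and samplewise Lipschitz noise. In our hard instance a sample is an index $i\in\{1,\dots,n\}$, and it shows the $i$th of $n$ coordinate groups of a hidden unit vector. The lower bound then follows by counting linear measurements. It needs no information inequality and no stopping time.

## 1 INTRODUCTION

Stochastic gradient descent and variance reduction are optimal for smooth nonconvex problems when the noise has bounded variance (Arjevani et al., 2023). The oracle behind this result shows a useful direction with probability $1/n$ and multiplies it by $n$. Its error has root mean square of order $\sqrt n$ but maximum of order $n$, so it gives no sharp bound when every error must be small.

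Anonymous (2026, Theorem 1) proves that the same rates hold under a uniform bound on the noise. That proof draws observations from the Poisson kernel, bounds their relative entropy, and follows the algorithm's progress through several stopped and coupled experiments. Its sample losses combine a nonconvex chain, a radial encoding, and further gates that localize the noise.

We prove the same theorem by changing what a sample shows. Every sample shows a fraction $1/n$ of the direction's coordinates, multiplied by $n$. The error is then always $O(\sqrt n)$, and order $n$ samples are always needed to see a constant fraction of the direction. Since no sample is luckier than another, the algorithm's progress can be compared with a timetable fixed in advance. We place these observations in an objective whose noisy terms have disjoint supports, so the noise does not grow with the number of hidden directions.

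Sections 2 and 3 give the setting and the theorem. Section 4 outlines the argument and Section 5 compares it with earlier ones. The appendices contain the full proof and use no lemma from the works cited.

## 2 MODELS AND COMPLEXITY CRITERIA

The setting is that of Anonymous (2026). The objective $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and satisfies $F(0)-\inf F\le\Delta$. Each sample $\xi$ determines a differentiable loss $f(\cdot;\xi)$. Its noise $\zeta(x;\xi)=\nabla f(x;\xi)-\nabla F(x)$ obeys

$$\mathbb E\,\zeta(x;\xi)=0,\qquad \sup_x\|\zeta(x;\xi)\|\le\sigma\quad\text{almost surely}.\tag{1}$$

We also consider the additional condition

$$\mathbb E\|\zeta(x;\xi)-\zeta(y;\xi)\|^2\le H^2\|x-y\|^2 .\tag{2}$$

A randomized algorithm must return a point $\widehat x$, queried or not, with $\mathbb E\|\nabla F(\widehat x)\|\le\varepsilon$. There are two access models.

- In the *retained-sample* model, one unit of cost buys an evaluation of a new or previously drawn sample at one point.
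- In the *$K$-point* model, one unit buys a round: the algorithm names up to $K$ points, and one new sample is evaluated at all of them.

In the lower bounds an evaluation returns $\nabla f(x;\xi)$, $f(x;\xi)$ and $F(x)$. The complexity is the least budget that suffices for every instance in every finite dimension. Put

$$Q=\Delta L/\varepsilon^2,\qquad m=\sigma^2/\varepsilon^2 .$$

Our hard samples are uniform on $[n]=\{1,\dots,n\}$, so one stronger model covers both kinds of access. In an *indexed round* the algorithm chooses an index $i\in[n]$ and up to $K$ points, and receives $\nabla f(x;i)$, $f(x;i)$ and $F(x)$ at each point. By drawing the indices itself, it can simulate either model at the same cost.

## 3 MATCHING COMPLEXITY BOUNDS

**Theorem 1** (Anonymous, 2026, Theorem 1). *There is a universal $c>0$ such that the following holds for all $\Delta,L>0$, $\sigma,H\ge0$ and $0<\varepsilon\le c\sqrt{\Delta L}$. Under (1), the retained-sample complexity is*

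$$\Theta(Q+Qm).\tag{3}$$

*Under (1) and (2), it is*

$$\Theta\Big(Q+m+\min\Big\{Qm,\ \frac{\Delta H\sigma}{\varepsilon^3}\Big\}\Big).\tag{4}$$

*The $K$-point complexity is (3) for every finite $K\ge1$ and (4) for every finite $K\ge2$, respectively. All implied constants are universal. The algorithms evaluate each sample once for (3) and at most twice for (4).*

*The hard sample losses are bounded below, have Lipschitz gradients, and average to $F$. For (4), their noise $\zeta(\cdot;\xi)$ is $H$-Lipschitz for every sample.*

The same instances give the lower bounds in Theorems 2 and 3 of that paper.

**Corollary 2** (Finite sums and relative noise). *For averages of $n_0$ components, with indices chosen by the algorithm, the lower bounds (3) and (4) hold with $\sigma$ replaced by $\min\{\sigma,\varepsilon\sqrt{n_0}\}$. If one also requires $\|\zeta(x;\xi)\|^2\le\rho\|\nabla F(x)\|^2$, then (3) and its finite-sum version hold as lower bounds with $\sigma$ further capped at $\varepsilon\sqrt\rho$.*

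## 4 PROOF IDEAS

### 4.1 A coordinate observation of a hidden direction

Split the coordinates of $\mathbb R^D$ into $n$ equal groups, with coordinate projections $P_1,\dots,P_n$. For a uniform index $i$, the vector $nP_i\theta$ has mean $\theta$. If $\theta$ is a typical unit vector and $D$ is large, its norm is about $\sqrt n$ for every $i$.

Observing $P_i\theta$ amounts to $D/n$ linear measurements of $\theta$. An exact value of our objective will cost one more. Any $k$ adaptive measurements capture about a fraction $k/D$ of $\|\theta\|^2$. Finding a direction correlated with $\theta$ therefore takes order $n$ rounds.

### 4.2 Separate wells and disjoint pushes

The objective has $T$ blocks $x_j\in\mathbb R^D$, each with a hidden direction $\theta_j$. We start from a separable function with two local minima in each block, at $0$ and $50\theta_j$, and a saddle at $\theta_j$. In block $j$ it equals $\frac12\|x_j\|^2$ unless $x_j$ is correlated with $\theta_j$, so it gives no hint of that direction.

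We then add a linear *push* $-\langle\theta_j,x_j\rangle$. The push is active only when the earlier blocks are near their far minima and $x_j$ is near zero. It carries block $j$ over its saddle, so the gradient can be small only when all blocks are near their far minima. A sample replaces $\theta_j$ by $nP_i\theta_j$ in the push. No two pushes are active at the same point, so the noise and its Lipschitz constant are both $O(\sqrt n)$.

### 4.3 A fixed timetable

Divide the rounds into $T$ phases whose length is a small multiple of $n$. In phase $j$, answer as though no query were correlated with $\theta_j,\dots,\theta_T$. The measurement count shows that, with high probability, none is. The answers are then correct, and the output misses $\theta_T$. This proves an $\Omega(nT)$ bound, and rescaling gives the rates.

### 4.4 The matching algorithm

Both upper bounds come from normalized descent with a recursive gradient estimate. Refreshing the estimate at every step gives (3). Tuning the refresh period gives (4).

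## 5 RELATION TO PREVIOUS LOWER BOUNDS

The closest work is Anonymous (2026), to which the theorem is due. We keep its independent hidden directions in separate blocks, its idea of keeping only one noise term active at a point, and its treatment of exact values as linear measurements. Lemma 3 is a weaker form of its Lemma 9. The final rescaling and the auxiliary quadratic follow that paper and Arjevani et al. (2023). Table 1 lists the steps we replace.

Table 1: The two proofs of the lower bound.

| Step | Anonymous (2026), Appendices A–B | This paper |
|---|---|---|
| Bounded unbiased observation | Poisson kernel, Green's identity | Coordinate projection |
| Cost of one stage | Projection lemma, relative entropy, data processing | Projection lemma alone |
| Adding the stage costs | Capped frontier, stopped experiments, code counters | Fixed timetable, union bound |
| Objective | Chain with affine plateau, radial map, guard | Separable wells, linear pushes |
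| Noise independent of $T$ | Additional tail gates | Disjoint supports |

Peng et al. (2026) prove the sharp finite-sum bound under individual smoothness using weakly biased sign tables and mutual information. They report that Jin (2026), which we could not consult, uses weakly biased fresh signs under bounded noise. Chen et al. (2026) handle reusable samples through finite coefficient tables. Under moment assumptions, bounds of the form (4) appear in Fradin et al. (2026) for zero-respecting methods and in Jiang (2026) for randomized methods.

Several of our ingredients are familiar. The vector $nP_i\theta$ is the estimator of randomized block-coordinate descent (Nesterov, 2012). Finite-sum lower bounds often give each component its own block (Fang et al., 2018; Zhou & Gu, 2019), usually with a separate chain in each. Stages that must be uncovered piece by piece occur in Tyurin (2025) for distributed optimization and in Wu et al. (2026) for finite-sum minimax problems. Hiding random directions in flat regions and comparing with a truncated oracle is a standard method (Nemirovski, 1994; Woodworth & Srebro, 2016; Carmon et al., 2020). Our algorithm is SPIDER (Fang et al., 2018), analyzed with a normalized descent inequality as in Cutkosky & Mehta (2020). Our contribution is the instance (6)–(7) and the resulting proof.

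## 6 DISCUSSION

Spreading the rare event of the classical oracle across coordinates turns its variance bound into a uniform bound. As in the original theorem, the hard dimension depends on $K$. We do not treat the convex, Polyak–Łojasiewicz, or higher-order results of Anonymous (2026).

## STATEMENT ON THE USE OF AI

An AI system developed the proof and wrote this paper. The argument has not been formally verified.

## A ADAPTIVE LINEAR MEASUREMENTS

**Lemma 3** (Projection bound). *Let $\theta$ be uniform on the unit sphere of $\mathbb R^D$ and let $1\le k\le D$. For $t\le k$, let $v_t\in\mathbb R^D$ be a measurable function of the earlier answers $y_s=\langle\theta,v_s\rangle$, $s<t$. If $\Pi$ is the orthogonal projection onto the span of $v_1,\dots,v_k$, then for every $\delta>0$,*

$$\mathbb P\big\{\|\Pi\theta\|^2>k/D+\delta\big\}\le\frac1{D\delta^2}.$$

*Proof.* Apply Gram–Schmidt as the vectors are chosen, substituting a new orthogonal unit vector whenever a residual is zero. The new answers determine the old ones, and the span can only grow. So we may assume that the $v_t$ are orthonormal, and then $\|\Pi\theta\|^2=\sum_t y_t^2$.

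Given $y_1,\dots,y_{t-1}$, the residual $\theta-\sum_{s<t}y_sv_s$ is uniform on the sphere of squared radius $1-\sum_{s<t}y_s^2$ orthogonal to $v_1,\dots,v_{t-1}$. This follows by induction: $v_t$ is fixed under the conditioning, and fixing one coordinate of a uniform point on a sphere leaves the others uniform on a sphere.

Hence the law of $(y_1,\dots,y_k)$ does not depend on how the $v_t$ are chosen, and we may take standard basis vectors. Then $\sum_ty_t^2$ has law $\mathrm{Beta}(\frac k2,\frac{D-k}2)$, or equals $1$ if $k=D$. Its mean is $k/D$ and its variance is $\frac kD(1-\frac kD)/(\frac D2+1)\le1/D$. Apply Chebyshev's inequality. □

## B THE HARD INSTANCE AND THE LOWER BOUNDS

### B.1 Construction

Fix integers $n,T\ge1$ and a multiple $D$ of $n$. Let $P_1,\dots,P_n$ project $\mathbb R^D$ onto disjoint groups of $D/n$ coordinates. Let $\theta=(\theta_1,\dots,\theta_T)$ consist of unit vectors in $\mathbb R^D$. Call $\theta$ *balanced* if $\|P_i\theta_j\|^2\le2/n$ for all $i,j$.

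Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$. Put $\psi(t)=\min\{(2t-1)_+,50\}$ and $\Psi(t)=\int_0^t\psi$. Then

$$t-\psi(t)=\begin{cases}t,&t\le1/2,\\ 1-t,&1/2\le t\le51/2,\\ t-50,&t\ge51/2.\end{cases}\tag{5}$$

For $x=(x_1,\dots,x_T)\in(\mathbb R^D)^T$, let

$$z_j(x)=(x_1-50\theta_1,\ \dots,\ x_{j-1}-50\theta_{j-1},\ x_j).$$

Define the *wells* and *gates*

$$W_j(x)=\chi\big(\|x_j\|/300\big)\,\Psi(\langle\theta_j,x_j\rangle),\qquad a_j(x)=\chi\big(\|z_j(x)\|/10\big).$$

The *chain instance* is

$$F(x)=\tfrac12\|x\|^2-\sum_{j=1}^TW_j(x)-\sum_{j=1}^Ta_j(x)\langle\theta_j,x_j\rangle,\tag{6}$$

$$f(x;i)=\tfrac12\|x\|^2-\sum_{j=1}^TW_j(x)-\sum_{j=1}^Ta_j(x)\langle nP_i\theta_j,x_j\rangle,\tag{7}$$

with $i$ uniform on $[n]$. The *quadratic instance* is given by the same two formulas with $T=1$, $W_1\equiv0$ and $a_1\equiv1$. In both cases the sample losses average to $F$, because $\sum_iP_i=I$.

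Say that $x$ *crosses stage $j$* if

$$\|x_j\|\le600\quad\text{and}\quad\langle\theta_j,x_j\rangle\ge1/2 .$$

### B.2 Regularity

**Lemma 4** (Cutoff). *Suppose $u(0)=0$, $\|\nabla u\|\le A$, and $\nabla u$ is $A$-Lipschitz. For $r\ge1$, the gradient of $\chi(\|z\|/r)\,u(z)$ has norm at most $5A$ and is $O(A)$-Lipschitz, in any dimension.*

*Proof.* The function $\phi(z)=\chi(\|z\|/r)$ satisfies $\|\nabla\phi\|\le2/r$ and $\|\nabla^2\phi\|_{\rm op}=O(r^{-2})$. On the ball $\|z\|\le2r$ we have $|u|\le2rA$. There $\phi\nabla u+u\nabla\phi$ has norm at most $A+4A$ and Lipschitz constant at most $A+4A/r+2rA\cdot O(r^{-2})$. It vanishes on the boundary of this ball and outside it. □

**Lemma 5** (Parameters). *There is a universal $C\ge1$ such that, for both instances and every balanced $\theta$:*

1. *$\nabla F$ is $C$-Lipschitz, $F(0)-\inf F\le CT$, and each $f(\cdot;i)$ is bounded below.*
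2. *Each $\zeta(\cdot;i)$ has norm and Lipschitz constant at most $C\sqrt{n-1}$. For the quadratic instance it is constant in $x$.*

*Proof.* First note that

$$\|\theta_j-nP_i\theta_j\|^2=1+n(n-2)\|P_i\theta_j\|^2\le2(n-1).\tag{8}$$

Both sides vanish for $n=1$, and balance gives the inequality for $n\ge2$. The quadratic instance has Hessian $I$, gap $1/2$ and noise $\theta_1-nP_i\theta_1$, so it satisfies all the claims. Now consider the chain.

By Lemma 4 with $A=50$, each $\nabla W_j$ is $O(1)$-Lipschitz and

$$\|\nabla W_j\|\le250.\tag{9}$$

The wells depend on separate blocks, so their sum also has an $O(1)$-Lipschitz gradient.

For $v=(v_1,\dots,v_T)$ put $U_v(x)=\sum_ja_j(x)\langle v_j,x_j\rangle$. The $j$th term is smooth and is the cutoff of a linear function of $z_j$. The map $z_j$ is a coordinate projection followed by a translation, so Lemma 4 bounds this term's gradient and Hessian with $A=\|v_j\|$.

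The $j$th term is supported in the closed set $\{\|z_j(x)\|\le20\}$. These sets are pairwise disjoint: for $j<k$, a common point would satisfy both $\|x_j\|\le20$ and $\|x_j-50\theta_j\|\le20$. Thus near any point at most one term is nonzero, and

$$\|\nabla U_v\|\le5\max_j\|v_j\|,\qquad \|\nabla^2U_v\|_{\rm op}=O\big(\max_j\|v_j\|\big).\tag{10}$$

Taking $v=\theta$ proves the smoothness of $F$. Taking $v_j=\theta_j-nP_i\theta_j$ gives $U_v=f(\cdot;i)-F$, so (8) and (10) prove the second claim.

Finally, $F(0)=0$ and $F(x)\ge\sum_j(\frac12\|x_j\|^2-51\|x_j\|)\ge-51^2T/2$. The same bound holds for $f(\cdot;i)$ with $50+n$ in place of $51$. □

### B.3 A stationarity certificate

**Lemma 6** (Small gradients). *In both instances, if $\|\nabla F(x)\|<1/2$, then $x$ crosses stage $T$. In the chain instance the noise also vanishes at such a point.*

*Proof.* For the quadratic instance the hypothesis reads $\|x-\theta_1\|<1/2$, which implies crossing.

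For the chain, write $q_j=\langle\theta_j,x_j\rangle$ and $F=E-U_\theta$, where $E=\frac12\|x\|^2-\sum_jW_j$ is the separable part. By (10), $\|\nabla E(x)\|<6$. By (9), every block then has $\|x_j\|<256$, so the cutoffs in the wells equal one near $x$. Therefore

$$\nabla_{x_j}E(x)=(x_j-q_j\theta_j)+\big(q_j-\psi(q_j)\big)\theta_j .$$

The two summands are orthogonal. By (5), $|q_j-\psi(q_j)|=|q_j-s_j|$ for some $s_j\in\{0,1,50\}$. Hence

$$\sum_j\|x_j-s_j\theta_j\|^2=\|\nabla E(x)\|^2<6^2.\tag{11}$$

Suppose some $s_j$ differs from $50$, and take the first such $j$. Then (11) gives $\|z_j(x)\|<6+1<10$. So near $x$ we have $a_j=1$, and all other gates vanish by disjointness. Since $q_j<10$, (5) gives

$$\langle\theta_j,\nabla_{x_j}F(x)\rangle=q_j-\psi(q_j)-1\le-1/2,$$

a contradiction. Thus $\|x_j-50\theta_j\|<6$ for every $j$. It follows that $x$ crosses every stage. Also every $\|x_j\|>20$, so all gates vanish near $x$. □

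### B.4 The fixed timetable

Define the truncated losses

$$f^{j}(x;i)=\tfrac12\|x\|^2-\sum_{k<j}W_k(x)-\sum_{k\le j}a_k(x)\langle nP_i\theta_k,x_k\rangle,\qquad 1\le j\le T.$$

**Lemma 7** (What an answer depends on). *In both instances:*

1. *The function $f^j(\cdot;i)$ is determined by $\theta_1,\dots,\theta_{j-1}$ and $P_i\theta_j$.*
2. *The value $F(x)$ is determined by $x$ and the numbers $\langle\theta_k,x_k\rangle$, $k\le T$.*
3. *If $x$ crosses none of the stages $j,\dots,T$, then $f^j(\cdot;i)=f(\cdot;i)$ in a neighborhood of $x$.*

*Proof.* All three claims are immediate for the quadratic instance. For the chain, the first holds because $a_k$ involves only $\theta_1,\dots,\theta_{k-1}$. The second follows from $\|x_k-50\theta_k\|^2=\|x_k\|^2-100\langle\theta_k,x_k\rangle+2500$.

For the third, the points crossing none of the stages $j,\dots,T$ form an open set. On this set $W_k=0$ for $k\ge j$, by the definitions of $\chi$ and $\Psi$. Also $a_k=0$ for $k>j$, since $a_k(x)\neq0$ would force $\|x_j-50\theta_j\|\le20$ and hence a crossing of stage $j$. □

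**Proposition 8** (Unscaled lower bound). *Let $\gamma=10^{-7}$ and fix $n,T,K$. For either instance and every sufficiently large multiple $D$ of $n$, the following holds. For each randomized algorithm using fewer than $\gamma nT$ indexed rounds, there is a balanced $\theta$ with $\mathbb E\|\nabla F(\widehat x)\|\ge3/8$.*

*Proof.* Draw $\theta_1,\dots,\theta_T$ independently and uniformly from the sphere. Put $b=\lceil\gamma n\rceil$. The algorithm uses at most $bT-1$ rounds. By adding rounds, assume that it uses exactly $bT$ and queries $\widehat x$ in the last one. Divide the rounds into $T$ consecutive *phases* of length $b$.

In the *truncated run*, a query $(x,i)$ in phase $j$ is answered with

$$\nabla f^j(x;i),\qquad f^j(x;i),\qquad F(x).$$

Here the algorithm's decision rules are extended arbitrarily to any answers on which they are undefined. Let $\mathcal B_j$ be the event that some point chosen in phases $1,\dots,j$ of this run crosses stage $j$.

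*Each $\mathcal B_j$ is unlikely.* Condition on the algorithm's random seed and on all $\theta_k$ with $k\ne j$, so that $\theta_j$ is still uniform. By parts 1 and 2 of Lemma 7, we can generate all points of phases $1,\dots,j$ from the following adaptive linear measurements of $\theta_j$:

- the number $\langle\theta_j,x_j\rangle$, for each point $x$ chosen in these phases;
- the $D/n$ coordinates of $P_i\theta_j$, for the index $i$ chosen in each of the first $b-1$ rounds of phase $j$.

The answers in the last round of phase $j$ are not needed, because its points are chosen before they arrive. Once $D\ge KbT/\gamma$, the number of measurements is at most

$$KbT+(b-1)D/n\le2\gamma D.$$

Pad the list with zero vectors to the length on the left, and apply Lemma 3 with $\delta=\gamma$. Except with probability $1/(\gamma^2D)$, we have $\|\Pi\theta_j\|^2\le3\gamma$. The block $x_j$ of every point in these phases lies in the measured span. So if $\|x_j\|\le600$, then

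$$\langle\theta_j,x_j\rangle=\langle\Pi\theta_j,x_j\rangle\le600\sqrt{3\gamma}<1/3,$$

and $x$ does not cross stage $j$. Thus $\mathbb P(\mathcal B_j)\le1/(\gamma^2D)$.

*The truncated run is then the true run.* Suppose no $\mathcal B_j$ occurs. A point chosen in phase $j$ then crosses none of the stages $j,\dots,T$, so its truncated answer is the true answer by part 3 of Lemma 7. By induction on the rounds, the true run with the same seed coincides with the truncated run. Its output does not cross stage $T$, and Lemma 6 gives $\|\nabla F(\widehat x)\|\ge1/2$.

*Fixing the instance.* Lemma 3, applied to fixed coordinates with $\delta=1/n$, gives $\mathbb P\{\|P_i\theta_j\|^2>2/n\}\le n^2/D$. Hence

$$\mathbb P\big\{\theta\text{ is balanced and }\|\nabla F(\widehat x)\|\ge1/2\big\}\ge1-\frac{T(\gamma^{-2}+n^3)}{D}\ge\frac34$$

for large $D$. Some balanced $\theta$ therefore has conditional probability at least $3/4$ of $\|\nabla F(\widehat x)\|\ge1/2$. □

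### B.5 Parameter choices

*Proof of the lower bounds in Theorem 1.* Put $\alpha=4\varepsilon$. For $\lambda>0$, replace $F$ by $(\alpha^2/\lambda)F(\lambda x/\alpha)$, and rescale each sample loss in the same way. Gradients are multiplied by $\alpha$ and their Lipschitz constants by $\lambda$. Since $3\alpha/8>\varepsilon$, Proposition 8 shows that accuracy $\varepsilon$ requires at least $\gamma nT$ indexed rounds, for every finite $K$.

By Lemma 5, the rescaled instance is $L$-smooth, has gap at most $\Delta$, and satisfies (1), provided that

$$\lambda\le\frac LC,\qquad T\le\tau(\lambda):=\frac{\Delta\lambda}{C\alpha^2},\qquad n\le n_*:=1+\Big\lfloor\frac{\sigma^2}{C^2\alpha^2}\Big\rfloor .$$

The noise of every sample is then Lipschitz with constant $C\lambda\sqrt{n-1}\le\lambda\sigma/\alpha$. Take $c=1/(4C)$, so that $\tau(L/C)=Q/(16C^2)\ge1$. Note also that $n_*\ge m/(16C^2)$. We make three choices.

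1. The chain with $n=1$, $\lambda=L/C$ and $T=\lfloor\tau(\lambda)\rfloor$ has no noise. It gives $\Omega(Q)$.
2. The quadratic with $n=n_*$ and $\lambda=L/C$ has noise that is constant in $x$. It gives $\gamma n_*=\Omega(m)$.
3. Let $0<\lambda\le L/C$. If $\tau(\lambda)\ge1$, the chain with $n=n_*$ and $T=\lfloor\tau(\lambda)\rfloor$ gives $\gamma n_*\tau(\lambda)/2$. If $\tau(\lambda)<1$, the second choice already gives more than this. In both cases we obtain $\Omega(m\Delta\lambda/\varepsilon^2)$.

For (3), use the first choice and the third with $\lambda=L/C$.

For (4), the first two choices are admissible for every $H\ge0$. If $\sigma H=0$, the minimum in (4) is zero and they suffice. Otherwise take $\lambda=\min\{L/C,\ \alpha H/\sigma\}$ in the third choice. Every sample's noise is then $H$-Lipschitz, and

$$\frac{m\Delta\lambda}{\varepsilon^2}=\min\Big\{\frac{Qm}{C},\ \frac{4\Delta H\sigma}{\varepsilon^3}\Big\}.$$

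The largest of the three bounds is at least a third of their sum. □

### B.6 Refinements

This subsection is not needed for Theorem 1.

*Proof of Corollary 2.* For finite sums, reduce $\sigma$ so that $m\le n_0$. Then $n\le n_*\le1+\lfloor n_0/16\rfloor\le n_0$. Divide the components into $n$ classes as evenly as possible, so that class $i$ contains a fraction $p_i\ge1/(2n)$ of them. Give its members the loss (7) with $nP_i$ replaced by $P_i/p_i$. The components average exactly to $F$. For balanced $\theta$, the norm $\|\theta_j-P_i\theta_j/p_i\|$ is zero if $n=1$ and at most $1+2\sqrt{2n}\le6\sqrt{n-1}$ otherwise. The proof above therefore applies with a larger $C$.

For relative noise, reduce $\sigma$ to at most $\varepsilon\sqrt\rho$. The proof of (3) uses only chain instances. By Lemma 6, their rescaled noise vanishes unless $\|\nabla F(x)\|\ge2\varepsilon$. At the remaining points, $\|\zeta\|^2\le\rho\varepsilon^2\le\rho\|\nabla F(x)\|^2$. □

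**Infinitely differentiable losses.** To make all instances $C^\infty$, convolve $\psi$ with an even smooth probability density supported in $[-\frac18,\frac18]$. This changes $\psi$ by at most $\frac18$, only within $\frac18$ of its two corners, and does not decrease it on $(-\infty,10]$. So $|t-\psi(t)|$ keeps at least two thirds of its value. The radius $6$ in (11) becomes $9$, which still gives $\|z_j(x)\|<10$. Lower the crossing threshold from $\frac12$ to $\frac38$, which still exceeds $\frac13$. The rest of the proof is unchanged.

## C THE ALGORITHM AND THE UPPER BOUNDS

*Proof of the upper bounds in Theorem 1.* For an integer $q\ge1$, set

$$h=\frac{\varepsilon}{2L},\qquad M=\lceil8Q\rceil,\qquad B=1+\lfloor32m\rfloor,\qquad \ell=1+\Big\lfloor\frac{8(q-1)H^2}{L^2}\Big\rfloor .$$

In this appendix, subscripts denote time. Start from $x_0=0$. For $0\le t<M$, let $x_{t+1}=x_t-hv_t/\|v_t\|$, with $v_t/\|v_t\|=0$ when $v_t=0$. If $q$ divides $t$, let $v_t$ be the average of $B$ fresh sample gradients at $x_t$. Otherwise draw $\ell$ fresh samples and put

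$$v_t=v_{t-1}+\frac1\ell\sum_{k=1}^{\ell}\big[\nabla f(x_t;\xi_{t,k})-\nabla f(x_{t-1};\xi_{t,k})\big].$$

Return a uniformly random one of $x_0,\dots,x_{M-1}$.

*Accuracy.* The error $e_t=v_t-\nabla F(x_t)$ is the error at the last refresh plus at most $q-1$ martingale increments. By (1) and (2),

$$\mathbb E\|e_t\|^2\le\frac{\sigma^2}{B}+\frac{(q-1)H^2h^2}{\ell}\le\frac{\varepsilon^2}{32}+\frac{\varepsilon^2}{32},$$

so $\mathbb E\|e_t\|\le\varepsilon/4$. Condition (2) is not used when $q=1$. Next,

$$\big\langle\nabla F(x_t),v_t/\|v_t\|\big\rangle\ge\|v_t\|-\|e_t\|\ge\|\nabla F(x_t)\|-2\|e_t\|.$$

Smoothness therefore gives $F(x_{t+1})\le F(x_t)-h\|\nabla F(x_t)\|+2h\|e_t\|+Lh^2/2$. Summing over $t$,

$$\mathbb E\|\nabla F(\widehat x)\|\le\frac{\Delta}{hM}+\frac\varepsilon2+\frac{Lh}2\le\varepsilon .$$

*Cost.* Recall that $Q\ge1$. With $q=1$, the method uses $BM=O(Q+Qm)$ samples, each evaluated once. This proves (3), and also (4) when $m<1$.

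Now let $m\ge1$. For general $q$, the number of evaluations is at most

$$B\Big\lceil\frac Mq\Big\rceil+2\ell M\le B+2M+\frac{BM}{q}+\frac{16M(q-1)H^2}{L^2}.$$

If $H=0$, take $q=M$, at cost $O(Q+m)$. If $H>0$, take $q=\lceil L\sqrt B/H\rceil$, at cost at most

$$B+2M+17M\sqrt B\,\frac HL=O\Big(Q+m+\frac{\Delta H\sigma}{\varepsilon^3}\Big).$$

The cheaper of this choice and $q=1$ attains (4). Each sample is evaluated at one or two points fixed before it is drawn. The same budgets therefore bound the number of $K$-point rounds, with $K\ge1$ for (3) and $K\ge2$ for (4). □
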